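# Dyadic interpolation of autocorrelation wavelets with application to the uniqueness of the local wavelet spectrum

Claude

*Autonomous unpublished manuscript*

**Summary.**

Eckley, Nason and Treloar (2010) showed that the two-dimensional discrete autocorrelation wavelets of a compactly supported Daubechies wavelet are linearly independent. Hence their inner product operator is invertible and, once the wavelet is fixed, a locally stationary wavelet field has only one local wavelet spectrum. This article gives a short proof without Fourier analysis. A finite combination of dyadic lags isolates each scale, and a $4\times4$ Hadamard matrix then separates the three directions.

The same identity recovers each spectral value from finitely many local covariances. It also bounds the inverse inner product matrices uniformly in the number of scales, as those authors conjectured. In passing from a field to its local covariance, we spell out a bound on the coarse-scale and off-grid amplitudes, whose control the original definition leaves implicit.

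*Keywords:* random field; local spectrum; autocorrelation wavelets; linear independence; interpolating subdivision; Hadamard matrix

## 1 Introduction

The locally stationary wavelet model of Nason, von Sachs and Kroisandt (2000) (henceforth NvSK) describes a time series through a spectrum indexed by scale and location. Eckley, Nason and Treloar (2010) (henceforth ENT) developed a version for lattice data, in which the spectrum also depends on direction. Both models are built from an overcomplete system, so it is not obvious that a process determines its spectrum. Theorem 1 of ENT settles this for fields by showing that the autocorrelation wavelets are linearly independent. This article gives an elementary proof of that theorem.

The existing proof appears in Eckley, Nason and Treloar (2009); see also Eckley (2001). As we recall it, it follows NvSK in taking the Fourier transform of a vanishing combination and evaluating it at dyadic frequencies where all coarser scales vanish. With infinitely many scales this route needs care. The transforms are not uniformly bounded, so evaluating their sum at a single frequency requires a further convergence argument. One also needs to know that the low-pass transfer function is non-zero at certain frequencies. We work with finitely many lags at a time, and neither question arises.

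Our starting point is known. The autocorrelation of a Daubechies filter is an interpolation rule of Deslauriers and Dubuc (1989), see Saito and Beylkin (1993). The resulting two-scale relation was used by Eckley and Nason (2005) to compute inner product matrices. Extracting one scale as the error of such a rule is the idea behind the interpolating wavelet transform of Donoho (1992). What we add is the observation that, if lag zero is omitted from the rule, the error takes only the values $0$, $1$ and $-1$ on autocorrelation wavelets. The theorem then reduces to inverting one Hadamard matrix.

The argument also bounds the inverse of the inner product operator. In one dimension NvSK obtained such a bound for Haar and Shannon wavelets. McGonigle, Killick and Nunes (2022) attribute the general one-dimensional Daubechies case to Cardinali and Nason (2017). The two-dimensional bound is conjectured in Section 2.6 of ENT, and we have not found it proved elsewhere.

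Section 2 describes the model and Section 3 states the results. The Appendix contains all the proofs, which rely on no result from the papers above.

## 2 Locally stationary wavelet fields

### 2.1 Discrete autocorrelation wavelets

Let $h_0,\dots,h_{N_h-1}$ be the real low-pass filter of a compactly supported Daubechies wavelet (Daubechies, 1992), extended by zero, and let $g_k=(-1)^kh_{N_h-1-k}$. Then $\sum_k h_k=\sqrt2$ and $\sum_k h_kh_{k-2m}=\delta_{m,0}$. The discrete father and mother wavelets start from $\phi_1=h$ and $\psi_1=g$, and both obey the recursion $f_{j+1,m}=\sum_k h_{m-2k}f_{j,k}$. Their autocorrelations are
$$
\Phi_j(\tau)=\sum_k\phi_{j,k}\phi_{j,k-\tau},\qquad \Psi_j(\tau)=\sum_k\psi_{j,k}\psi_{j,k-\tau}.
$$

Put $p=\Phi_1$, and let $F$ stand for either $\Phi$ or $\Psi$. The properties of $h$ and $g$ give
$$
p(2m)=\delta_{m,0},\qquad \sum_{\tau\text{ odd}}p(\tau)=1,\qquad \Psi_1(\tau)=(-1)^\tau p(\tau). \tag{1}
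$$
Substituting the recursion into the autocorrelation gives
$$
F_{j+1}(\tau)=\sum_{k,m}f_{j,k}f_{j,m}\,p\{\tau-2(k-m)\}=\sum_k p(\tau-2k)F_j(k). \tag{2}
$$
At even lags, (1) and (2) reduce to
$$
F_{j+1}(2\tau)=F_j(\tau),\qquad F_1(2\tau)=\delta_{\tau,0}. \tag{3}
$$
In particular $F_j(0)=1$, and so $|F_j|\le1$ by the Cauchy–Schwarz inequality.

**Definition 1.** The two-dimensional discrete wavelets in the directions $l=h,v,d$ are $\psi^h_{j,\mathbf k}=\phi_{j,k_1}\psi_{j,k_2}$, $\psi^v_{j,\mathbf k}=\psi_{j,k_1}\phi_{j,k_2}$ and $\psi^d_{j,\mathbf k}=\psi_{j,k_1}\psi_{j,k_2}$. Their **autocorrelation wavelets** $\Psi^l_j(\boldsymbol\tau)=\sum_{\mathbf k}\psi^l_{j,\mathbf k}\psi^l_{j,\mathbf k-\boldsymbol\tau}$ factorize as
$$
\Psi^h_j(\boldsymbol\tau)=\Phi_j(\tau_1)\Psi_j(\tau_2),\quad
\Psi^v_j(\boldsymbol\tau)=\Psi_j(\tau_1)\Phi_j(\tau_2),\quad
\Psi^d_j(\boldsymbol\tau)=\Psi_j(\tau_1)\Psi_j(\tau_2). \tag{4}
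$$
Index these by pairs $\eta=(j,l)$. The **inner product operator** $A$ has entries $A_{\eta,\nu}=\sum_{\boldsymbol\tau}\Psi_\eta(\boldsymbol\tau)\Psi_\nu(\boldsymbol\tau)$, and $A_J$ is its $3J\times3J$ section on the scales $j\le J$.

### 2.2 The model and its local covariance

Let $\mathbf R=(R_1,R_2)$ be a pair of powers of two. Write $\mathcal R=\{0,\dots,R_1-1\}\times\{0,\dots,R_2-1\}$ and $J(\mathbf R)=\log_2\min(R_1,R_2)$. Products and quotients of pairs are taken coordinatewise.

**Definition 2** (ENT). An **LS2W process** is a family of fields with the mean-square representation
$$
X_{\mathbf r;\mathbf R}=\sum_l\sum_{j\ge1}\sum_{\mathbf u}w^l_{j,\mathbf u;\mathbf R}\,\psi^l_{j,\mathbf u-\mathbf r}\,\xi^l_{j,\mathbf u},\qquad \mathbf r\in\mathcal R,
$$
where the $\xi^l_{j,\mathbf u}$ are orthonormal with mean zero. The amplitudes are tied to functions $W^l_j$ on the unit square, as follows.

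1. $\sum_{j,l}|W^l_j(\mathbf z)|^2<\infty$, uniformly in $\mathbf z$.
2. $W^l_j$ is Lipschitz in the $L_1$ norm with constant $L^l_j$, and $\sum_{j,l}4^jL^l_j<\infty$.
3. $|w^l_{j,\mathbf u;\mathbf R}-W^l_j(\mathbf u/\mathbf R)|\le c^l_j/\max(R_1,R_2)$ for $j\le J(\mathbf R)$ and $\mathbf u\in\mathcal R$, where $\sum_{j,l}c^l_j<\infty$.

The **local wavelet spectrum** (LWS) is $S^l_j(\mathbf z)=|W^l_j(\mathbf z)|^2$. The **local covariance** is $C(\mathbf z,\boldsymbol\tau)=\sum_{j,l}S^l_j(\mathbf z)\Psi^l_j(\boldsymbol\tau)$.

**Remark 1.** Condition 3 does not mention amplitudes with $j>J(\mathbf R)$ or $\mathbf u\notin\mathcal R$. Some control of these is implicit in ENT: one unrestricted amplitude could make the variance arbitrarily large, contradicting their Proposition 1. We read the definition as including
$$
\sup_{\mathbf u,\mathbf R}|w^l_{j,\mathbf u;\mathbf R}|\le M^l_j,\qquad \sum_{j,l}(M^l_j)^2<\infty. \tag{5}
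$$
For the amplitudes covered by condition 3 this is automatic, with $M^l_j=|W^l_j(\frac12,\frac12)|+L^l_j+c^l_j$. Thus (5) holds whether the remaining amplitudes are zero or are tied to values of $W^l_j$ in the same way. We use it only in the next proposition, which is the pointwise form of Proposition 1 of ENT.

**Proposition 1.** *For an LS2W process satisfying (5), and for fixed $\mathbf z\in(0,1)^2$ and $\boldsymbol\tau\in\mathbb Z^2$,*
$$
\operatorname{Cov}(X_{[\mathbf{zR}];\mathbf R},X_{[\mathbf{zR}]+\boldsymbol\tau;\mathbf R})\to C(\mathbf z,\boldsymbol\tau)\quad\text{as }\min(R_1,R_2)\to\infty .
$$

*Proof:* See Appendix A.1.

## 3 Recovering the spectrum from the covariance

### 3.1 Isolating a scale

Relations (2) and (3) say that a coarse autocorrelation wavelet can be interpolated exactly from its values at even lags. We measure the error of this interpolation at one odd lag, leaving out the contribution from the origin.

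**Definition 3.** Fix an odd $n$ with $p(n)\ne0$, which exists by (1). For a sequence $f$ on $\mathbb Z$ and $j\ge1$, put
$$
\lambda_j(f)=\frac1{p(n)}\Big\{f(2^{j-1}n)-\sum_{k\ne0}p(n-2k)\,f(2^jk)\Big\}.
$$
This is a finite sum over non-zero lags. The absolute values of its coefficients add up to
$$
K=\frac{1+\sum_{k\neq0}|p(n-2k)|}{|p(n)|}\ge1 .
$$

**Lemma 1.** *For $i<j$, $\lambda_j(\Phi_i)=\lambda_j(\Psi_i)=0$. For $i>j$, $\lambda_j(\Phi_i)=\lambda_j(\Psi_i)=1$. Finally, $\lambda_j(\Phi_j)=1$ and $\lambda_j(\Psi_j)=-1$.*

*Proof:* See Appendix A.2.

**Example: Haar wavelets**

Here $p(\pm1)=\frac12$. Taking $n=1$ gives $\lambda_j(f)=2f(2^{j-1})-f(2^j)$ and $K=3$.

### 3.2 Separating the directions

For a function $C$ on $\mathbb Z^2$, define
$$
x_j=\lambda_j\{C(\cdot,0)\},\qquad y_j=\lambda_j\{C(0,\cdot)\},\qquad q_j=(\lambda_j\otimes\lambda_j)(C),
$$
where the last expression applies $\lambda_j$ in each coordinate. Throughout, $\|\cdot\|$ denotes the $\ell^2$ norm, which may be infinite, or the corresponding operator norm.

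**Proposition 2.** *Let $s=(s^l_j)$ be real numbers such that $C(\boldsymbol\tau)=\sum_{j\ge1}\sum_l s^l_j\Psi^l_j(\boldsymbol\tau)$ converges for every $\boldsymbol\tau\in\mathbb Z^2$. Put $t_j=\sum_{i>j}\sum_l s^l_i$, so that $t_0=C(\mathbf 0)$. Then for all $j\ge1$,*
$$
\begin{pmatrix}t_{j-1}\\x_j\\y_j\\q_j\end{pmatrix}
=H\begin{pmatrix}t_j\\s^h_j\\s^v_j\\s^d_j\end{pmatrix},
\qquad
H=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}. \tag{6}
$$
*Moreover,*
$$
\|s\|\le K^2\|C\|. \tag{7}
$$

*Proof:* See Appendix A.3.

The matrix $H$ is symmetric and $H^2=4I$. So if $C=0$, identity (6) shows in turn that the coefficients at scales $1,2,\dots$ vanish. This already proves linear independence. Inequality (7) is needed only for the uniform bounds.

### 3.3 Invertibility and uniqueness

The following is Theorem 1 of ENT, with explicit constants.

**Theorem 1.** *Fix any compactly supported Daubechies wavelet. The family $\{\Psi^l_j\}$ is linearly independent, even for infinite combinations: if $\sum_j\sum_l s^l_j\Psi^l_j$ converges to zero at every lag, then every $s^l_j$ is zero. Furthermore:*

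1. *Each $A_J$ is positive definite, and $\|A_J^{-1}\|\le K^4$ for all $J$.*
2. *The operator $A$ is invertible. More precisely, on a domain in $\ell^2$ containing the finitely supported sequences, it is self-adjoint with spectrum in $[K^{-4},\infty)$, and $\|A^{-1}\|\le K^4$.*
3. *The LWS is uniquely determined by the local covariance. It is therefore uniquely determined by the LS2W process, with Definition 2 read as in Remark 1.*

*Proof:* See Appendix A.4.

Parts 1 and 2 confirm the conjecture of ENT that the eigenvalues of $A$ are bounded away from zero. Inverting $H$ also gives a formula for the spectrum that does not involve $A$.

**Corollary 1.** *Compute $x_j,y_j,q_j$ from $C(\mathbf z,\cdot)$ and set $t_0=C(\mathbf z,\mathbf 0)$. Then*
$$
\big(t_j,\,S^h_j(\mathbf z),\,S^v_j(\mathbf z),\,S^d_j(\mathbf z)\big)^{T}=\tfrac14H\,(t_{j-1},x_j,y_j,q_j)^{T},\qquad j\ge1 .
$$
*Hence each $S^l_j(\mathbf z)$ is a finite linear combination of values of $C(\mathbf z,\cdot)$.*

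*Proof:* Multiply (6) by $H/4$. $\square$

**Example (continued): Haar wavelets**

Theorem 1 gives $\|A_J^{-1}\|\le81$. The finest diagonal moving average field of ENT has covariance $\sigma^2\Psi^d_1$, for which $(t_0,x_1,y_1,q_1)=\sigma^2(1,-1,-1,1)$. Corollary 1 returns $S^d_1=\sigma^2$ and $t_1=S^h_1=S^v_1=0$, as it should. For unit-variance white noise every $x_j$, $y_j$ and $q_j$ is zero, and the recursion gives $S^l_j=4^{-j}$.

## 4 Conclusions and further work

We have derived the uniqueness theorem for LS2W processes from the single identity (6). Its proof uses only the filter relations (1) and (2). It needs no information about the zeros of the transfer function or the smoothness of the wavelet.

Two questions remain. We have not tried to optimize the constant $K^4$, and it would be useful to know the best value for a given filter. Also, Corollary 1 suggests estimating the LWS from local sample covariances at dyadic lags. We have not studied how such an estimator compares with the corrected periodogram of ENT.

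## Appendix: Proofs

### A.1 Proof of Proposition 1

Put $\mathbf r=[\mathbf{zR}]$. By orthonormality of the increments, the covariance equals
$$
\sum_{j,l}\Big\{\sum_{\mathbf k}(w^l_{j,\mathbf r+\mathbf k;\mathbf R})^2\,\psi^l_{j,\mathbf k}\,\psi^l_{j,\mathbf k-\boldsymbol\tau}\Big\}.
$$
For fixed $(j,l)$, the index $\mathbf k$ runs over a fixed finite set. Eventually $j\le J(\mathbf R)$ and $\mathbf r+\mathbf k\in\mathcal R$, and $(\mathbf r+\mathbf k)/\mathbf R\to\mathbf z$. By conditions 2 and 3, the term in braces therefore tends to $S^l_j(\mathbf z)\Psi^l_j(\boldsymbol\tau)$. Since $\|\psi^l_j\|^2=\Psi^l_j(\mathbf 0)=1$, its modulus is at most $(M^l_j)^2$. Dominated convergence completes the proof. $\square$

### A.2 Proof of Lemma 1

By (3), $F_i$ vanishes at the non-zero multiples of $2^i$.

If $i<j$, then $\lambda_j$ uses only such lags, so $\lambda_j(F_i)=0$.

If $i=j$, only the first term of $\lambda_j$ survives. Thus $\lambda_j(F_j)=F_1(n)/p(n)$, which by (1) is $1$ for $\Phi$ and $-1$ for $\Psi$.

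If $i>j$, then (3) and (2) give
$$
F_i(2^{j-1}n)=F_{i-j+1}(n)=\sum_kp(n-2k)F_{i-j}(k)=\sum_kp(n-2k)F_i(2^jk).
$$
The braces in Definition 3 therefore equal the omitted term $p(n)F_i(0)=p(n)$. $\square$

### A.3 Proof of Proposition 2

The first row of (6) is the definition of $t_{j-1}$. Each of $x_j,y_j,q_j$ involves finitely many lags, so it can be computed term by term from the series. By (4), Lemma 1 and $F_i(0)=1$, the scales $i<j$ contribute nothing and the scales $i>j$ contribute $t_j$. Scale $j$ contributes $s^h_j,s^v_j,s^d_j$, with one change of sign for each factor $\Psi_j$ on which $\lambda_j$ acts. This proves (6).

Since $H/2$ is orthogonal,
$$
4\sum_l(s^l_j)^2=t_{j-1}^2-4t_j^2+x_j^2+y_j^2+q_j^2 .
$$
Summing over $j\le J$, discarding the non-positive terms and letting $J\to\infty$ gives
$$
4\|s\|^2\le t_0^2+\|x\|^2+\|y\|^2+\|q\|^2 .
$$
For fixed $\mathbf m\ne\mathbf 0$ the lags $2^{j-1}\mathbf m$ are distinct, so the sequence $\{C(2^{j-1}\mathbf m)\}_{j\ge1}$ has norm at most $\|C\|$. Each of $x$, $y$ and $q$ is a linear combination of such sequences, with absolute coefficients summing to $K$, $K$ and $K^2$ respectively. Also $|t_0|\le\|C\|$. Hence $4\|s\|^2\le(1+2K^2+K^4)\|C\|^2\le4K^4\|C\|^2$. $\square$

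### A.4 Proof of Theorem 1

Linear independence follows from (6), or from (7), with $C=0$.

*Part 1.* If $s$ is supported on the scales $j\le J$, then $s^TA_Js=\|C\|^2\ge K^{-4}\|s\|^2$ by (7).

*Part 3.* Two spectra with the same local covariance at $\mathbf z$ differ by the coefficients of a series that converges to zero at every lag. They therefore agree at $\mathbf z$. By Proposition 1, the process determines its local covariance.

*Part 2.* This is a passage to the limit in part 1. We first check that each row $a_\eta$ of $A$ lies in $\ell^2$.

Let $\phi$ and $\psi$ be the continuous-time father and mother wavelets. The sequence $\psi_j$ lists the coefficients of $2^{-j/2}\psi(2^{-j}x)$ in the orthonormal system $\{\phi(x-k)\}$. So
$$
\Psi_j(\tau)=\int\psi(x)\psi(x-2^{-j}\tau)\,dx\to1\quad\text{as }j\to\infty,
$$
by continuity of translation in $L^2$, and likewise $\Phi_j(\tau)\to1$. The convergence is geometric. Indeed, for $m\ge N_h$, relation (2) makes the vectors $\{F_j(\tau)\}_{|\tau|\le m}$ iterates under a fixed matrix, and such iterates converge geometrically whenever they converge. By (1), (2) and (4), each $\Psi_\eta$ sums to zero. Thus the finite sum
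$$
A_{\eta,\nu}=\sum_{\boldsymbol\tau}\Psi_\eta(\boldsymbol\tau)\{\Psi_\nu(\boldsymbol\tau)-1\}
$$
decays geometrically in the scale of $\nu$, and $a_\eta\in\ell^2$.

Now extend $A_J^{-1}$ by zeros to an operator $G_J$ on $\ell^2$. Part 1 gives $0\le G_J\le K^4I$, so a subsequence converges weakly to a self-adjoint $G$ with $0\le G\le K^4I$. For $b\in\ell^2$ we have $\langle a_\eta,G_Jb\rangle=b_\eta$ once $J$ reaches the scale of $\eta$. In the limit,
$$
\langle a_\eta,Gb\rangle=b_\eta,\qquad\text{that is,}\qquad A(Gb)=b .
$$
So $G$ is injective, and on its range $A$ coincides with the self-adjoint operator $G^{-1}$, whose spectrum lies in $[K^{-4},\infty)$. By symmetry of $G$, the same display shows that $Ga_\eta$ is the $\eta$th unit vector. The range of $G$ therefore contains all finitely supported sequences. $\square$

## References

Cardinali, A. and Nason, G. P. (2017) Locally stationary wavelet packet processes: basis selection and model fitting, *J. Time Ser. Anal.*, **38**, 151–174.

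Daubechies, I. (1992) *Ten Lectures on Wavelets*, SIAM, Philadelphia.

Deslauriers, G. and Dubuc, S. (1989) Symmetric iterative interpolation processes, *Constr. Approx.*, **5**, 49–68.

Donoho, D. L. (1992) Interpolating wavelet transforms, Tech. rep., Department of Statistics, Stanford University.

Eckley, I. A. (2001) *Wavelet Methods for Time Series and Spatial Data*, Ph.D. thesis, University of Bristol.

Eckley, I. A. and Nason, G. P. (2005) Efficient computation of the discrete autocorrelation wavelet inner product matrix, *Statistics and Computing*, **15**, 83–92.

Eckley, I. A., Nason, G. P., and Treloar, R. L. (2009) Technical appendix to "Locally stationary wavelet fields with application to the modelling and analysis of image texture", Tech. Rep. 09:12, University of Bristol.

Eckley, I. A., Nason, G. P., and Treloar, R. L. (2010) Locally stationary wavelet fields with application to the modelling and analysis of image texture, *J. R. Statist. Soc.* C, **59**, 595–616.

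McGonigle, E. T., Killick, R., and Nunes, M. A. (2022) Modelling time-varying first and second-order structure of time series via wavelets and differencing, arXiv:2108.07550.

Nason, G. P., von Sachs, R., and Kroisandt, G. (2000) Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum, *J. R. Statist. Soc.* B, **62**, 271–292.

Saito, N. and Beylkin, G. (1993) Multiresolution representations using the auto-correlation functions of compactly supported wavelets, *IEEE Trans. Sig. Proc.*, **41**, 3584–3590.
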